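# A Short Proof of the Characterization of Two Parameter Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** Carlsson and Mémoli showed that three conditions single out one two parameter clustering functor on finite filtered metric spaces. We give a short, self-contained proof of their theorem. The quotient space and shortest path metric of the original argument are replaced by one real valued function, the truncated distance to a single cluster. As a consequence, the separation condition is needed only on finite subsets of the line. We also show that, in contrast with the one parameter case, this condition cannot be dropped, or even confined to spaces of bounded size. A proof of the companion stability theorem is included.

**Key words:** Multiparameter clustering, single linkage, functoriality, distance functions.

## 1 Introduction

One way to choose among the many available clustering methods is to write down the properties one wants and ask which methods have them. This approach goes back to Jardine and Sibson [8]. Kleinberg [9] found three natural requirements that no method returning a single partition can meet. Carlsson and Mémoli [1, 2, 4] then showed that, for hierarchical methods, related requirements are met by single linkage (SL) and by nothing else.

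SL takes no account of density, so a thin trail of samples can fuse two dense groups. The remedy of Wishart [12] and Hartigan [7] is to cluster only the points that pass a density threshold. In [3] Carlsson and Mémoli let the threshold $\sigma$ and the scale $\varepsilon$ vary together. Their main theorem identifies the resulting method as the only functor that keeps the underlying set, takes prescribed values on two point spaces, and obeys a *separation* condition. See [10] for a survey that discusses this result.

The only earlier proof we know of is the one sketched in [3]. Its harder half shows that such a functor never joins two different SL clusters. There, every cluster is collapsed to a point. The distances between clusters may violate the triangle inequality, so they are replaced by a shortest path metric, whose separation must then be bounded from below.

With one parameter a shortcut is known: send one cluster to a point and everything else to a second point. This argument appears, for instance, in Culbertson, Guralnik, Hansen and Stiller [6, Section 3.1]. In fact Carlsson, Mémoli, Ribeiro and Segarra [5] proved that the one parameter separation condition is redundant. With two parameters the shortcut fails. Points that miss the threshold may fill the gap between two clusters, and then the map onto two well separated points increases distances.

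In this paper we let those points fall *between* the two target points, by mapping the data to the real line with a truncated distance function. The device is classical: it is the usual way to prove Urysohn's lemma [11] for metric spaces. Our contribution is to observe that it replaces the whole quotient construction, so that no metric has to be built or estimated. The easier half of the proof is taken from [3].

The characterization is Theorem 1. Corollary 1 records the stronger statement that the proof yields, and Proposition 1 shows that target spaces of bounded size would not suffice. Theorem 2 is the stability result, which is stated without proof in [3]. None of our proofs relies on a cited result.

## 2 Notation and Terminology

We write $\mathbb{R}^+=[0,\infty)$. A *filtered metric space* $X=(X,d_X,f_X)$ is a finite metric space together with a function $f_X:X\to\mathbb{R}$. Its sublevel sets are $X_\sigma=\{x\in X \mid f_X(x)\leqslant\sigma\}$. For $S\subseteq X$, the least distance between distinct points of $S$ is $\mathrm{sep}(S)$, taken to be $\infty$ if $S$ has fewer than two points. Subsets of $\mathbb{R}$ always carry the usual metric.

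For nonempty $A\subseteq X$ put $d_X(z,A)=\min_{a\in A}d_X(z,a)$. By the triangle inequality, $z\mapsto d_X(z,A)$ is a distance non-increasing map to $\mathbb{R}$, and hence so is its minimum with any constant.

## 3 Two Parameter Clustering: Proof of the Characterization

The definitions and the two examples below come from [3].

**Definition 1 (Persistent Structures).** *A* persistent structure *on a finite set $X$ assigns to each pair $(x,x')\in X\times X$ a Borel set $Q_X(x,x')\subseteq\mathbb{R}^+\times\mathbb{R}$, subject to three rules.*

1. *$Q_X(x,x')$ is closed under increasing either coordinate.*
2. *$(\varepsilon_1,\sigma_1)\in Q_X(x,x')$ and $(\varepsilon_2,\sigma_2)\in Q_X(x',x'')$ imply $(\max(\varepsilon_1,\varepsilon_2),\max(\sigma_1,\sigma_2))\in Q_X(x,x'')$.*
3. *$Q_X(x,x')$ contains its boundary.*

*Example 1.* Let $\Delta(\delta,\alpha,\beta)$ consist of two points $p,q$ at distance $\delta$, with filter values $\alpha$ at $p$ and $\beta$ at $q$. Its standard persistent structure is
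$$Q_\Delta(p,p)=\mathbb{R}^+\times[\alpha,\infty),\qquad Q_\Delta(q,q)=\mathbb{R}^+\times[\beta,\infty),$$
$$Q_\Delta(p,q)=Q_\Delta(q,p)=[\delta,\infty)\times[\max(\alpha,\beta),\infty).$$

Filtered metric spaces form a category $\underline{\mathcal M}^{gen}$, whose morphisms are the maps $\phi:X\to Y$ with
$$d_Y(\phi(x),\phi(x'))\leqslant d_X(x,x')\quad\text{and}\quad f_Y(\phi(x))\leqslant f_X(x)\qquad\text{for all }x,x'\in X.$$
The pairs $(X,Q_X)$ form a category $\underline{\mathcal Q}$, whose morphisms are the maps with $Q_X(x,x')\subseteq Q_Y(\phi(x),\phi(x'))$ for all $x,x'\in X$.

*Example 2.* For $(\varepsilon,\sigma)\in\mathbb{R}^+\times\mathbb{R}$, an *$(\varepsilon,\sigma)$-chain* is a sequence $x_0,\dots,x_m$ in $X_\sigma$, with $m\geqslant1$ and repetitions allowed, such that $d_X(x_i,x_{i+1})\leqslant\varepsilon$ for all $i$. Write $x\sim_{(\varepsilon,\sigma)}x'$ when such a chain runs from $x$ to $x'$. This is an equivalence relation on $X_\sigma$. Set
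$$Q_X^*(x,x')=\{(\varepsilon,\sigma)\mid x\sim_{(\varepsilon,\sigma)}x'\},\qquad \mathcal C^*(X)=(X,Q_X^*),\qquad \mathcal C^*(\phi)=\phi.$$
The following observations show that $\mathcal C^*$ is a functor satisfying the conditions of Theorem 1.

- A given sequence is a chain exactly for the parameters in the closed quadrant with corner $(\max_i d_X(x_i,x_{i+1}),\max_i f_X(x_i))$. Only finitely many corners occur, so $Q_X^*(x,x')$ is closed and obeys rules 1 and 3. Concatenating chains gives rule 2.
- Morphisms carry $(\varepsilon,\sigma)$-chains to $(\varepsilon,\sigma)$-chains.
- On $\Delta(\delta,\alpha,\beta)$, chains of one step suffice, and they give $Q_\Delta$.
- When $\mathrm{sep}(X_\sigma)>\varepsilon$, every $(\varepsilon,\sigma)$-chain is constant.

**Theorem 1 (Carlsson and Mémoli [3]).** *Suppose that a functor $\mathcal C:\underline{\mathcal M}^{gen}\to\underline{\mathcal Q}$ has the following properties.*

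*(I) It commutes with the forgetful functors to sets. That is, $\mathcal C(X)$ has the form $(X,Q_X)$, and $\mathcal C(\phi)=\phi$ as a map of sets.*

*(II) It sends each $\Delta(\delta,\alpha,\beta)$ to $(\{p,q\},Q_\Delta)$.*

*(III) Whenever $\mathrm{sep}(X_\sigma)>\varepsilon$, no two distinct points $x,x'\in X_\sigma$ have $(\varepsilon,\sigma)\in Q_X(x,x')$.*

*Then $\mathcal C=\mathcal C^*$.*

*Proof.* Fix $(\varepsilon,\sigma)$. In any space $X$, write $x\approx x'$ for $(\varepsilon,\sigma)\in Q_X(x,x')$, and abbreviate $\sim_{(\varepsilon,\sigma)}$ to $\sim$. By (I), morphisms preserve $\approx$, and it suffices to show that $\approx$ and $\sim$ coincide.

**(1)** *If $x\sim x'$, then $x\approx x'$.* Rule 2 makes $\approx$ transitive, so we may assume that $x,x'\in X_\sigma$ and $d_X(x,x')\leqslant\varepsilon$. If $x\neq x'$, then $p\approx q$ in $\Delta(d_X(x,x'),\sigma,\sigma)$ by (II), and we apply the morphism $p\mapsto x$, $q\mapsto x'$. If $x=x'$, we use $p\approx p$ in $\Delta(1,\sigma,\sigma)$ and the constant morphism with value $x$.

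**(2)** *If $x\approx x'$, then $x,x'\in X_\sigma$.* Let $z\in\{x,x'\}$. Sending $z$ to $p$ and all other points to $q$ defines a morphism
$$X\to\Delta\big(\min(1,\mathrm{sep}(X)),\,f_X(z),\,\min f_X\big).$$
The image of $(x,x')$ is a $\approx$-related pair containing $p$, so (II) gives $\sigma\geqslant f_X(z)$.

**(3)** *If $x\approx x'$, then $x\sim x'$.* Both points lie in $X_\sigma$ by (2). Let $A$ be the $\sim$-class of $x$, let $B=X_\sigma\setminus A$, and suppose that $x'\in B$. A point of $X_\sigma$ within $\varepsilon$ of $A$ belongs to $A$, so $\delta:=\min_{b\in B}d_X(b,A)>\varepsilon$. Define
$$\phi:X\to\mathbb{R},\qquad \phi(z)=\min\big(d_X(z,A),\,\delta\big).$$
Give $Y=\phi(X)\subset\mathbb{R}$ the filter $f_Y(y)=\min\{f_X(z)\mid\phi(z)=y\}$, so that $\phi:X\to Y$ is a morphism and $Y_\sigma=\phi(X_\sigma)$. Since $\phi$ equals $0$ on $A$ and $\delta$ on $B$, we have $Y_\sigma=\{0,\delta\}$, whose separation exceeds $\varepsilon$. But $0=\phi(x)\approx\phi(x')=\delta$, contradicting (III). ∎

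*Remark 1.* The statement in [3] allows $\delta=0$ in (II). If one admits distinct points at distance zero for this reason, the proof above applies unchanged.

*Remark 2.* Step (1) is the argument of [3], and step (3) replaces its quotient construction. Step (2) is not an extra cost of our approach. The sketch in [3] uses that every point of the quotient has filter value at most $\sigma$, so as written it treats the case $X=X_\sigma$. Since (III) says nothing about pairs involving a point outside $X_\sigma$, a complete version of that sketch needs step (2) as well.

Call $Y$ a *$\sigma$-segment* if it is a filtered finite subset of $\mathbb{R}$ with at least two points and $Y_\sigma=\{\min Y,\max Y\}$.

**Corollary 1.** *Theorem 1 remains true if (III) is assumed only when $X$ is a $\sigma$-segment. One may at the same time replace $\underline{\mathcal M}^{gen}$ by any full subcategory containing the spaces $\Delta(\delta,\alpha,\beta)$ and all filtered finite subsets of $\mathbb{R}$.*

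*Proof.* Apart from $X$ itself, the proof uses only two point spaces and the $\sigma$-segment $Y$, and it applies (III) only to $Y$. ∎

*Remark 3.* In particular, the characterization holds for methods defined only on Euclidean data. The quotient construction does not give this, because it leaves that class. Take the points $(i,0)$ for $i=0,\dots,8$, together with $(0,2),(4,2),(8,2)$, with zero filter and $(\varepsilon,\sigma)=(1,0)$. In the shortest path metric, the quotient has three points at mutual distance $4$ and a fourth at distance $2$ from each. In a Euclidean space the fourth point would be the midpoint of all three pairs, which is impossible.

One might hope to shorten step (3) by mapping to a space with two points, as in the one parameter case, or perhaps with three. The next result shows that no fixed number is enough. In particular, (III) does not follow from (I) and (II).

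**Proposition 1.** *For each $n\geqslant1$ there is a functor that satisfies (I) and (II), agrees with $\mathcal C^*$ on all spaces with at most $n+1$ points, and violates (III).*

*Proof.* Let $u_X(x,x')$ be the minimum of $\max_i d_X(x_i,x_{i+1})$ over all sequences in $X$ from $x$ to $x'$. This is the SL ultrametric, computed without regard to the filter. Repeat the construction of Example 2 with
$$w_X=\min(d_X,\;n\,u_X)$$
in place of $d_X$. The verification of rules 1–3 did not use the triangle inequality, so it still applies. Morphisms increase neither $d_X$ nor $u_X$, hence they do not increase $w_X$. We thus obtain a functor satisfying (I).

If $X$ has at most $n+1$ points, an optimal sequence between distinct points can be chosen without repetitions, and then has at most $n$ steps. Hence $d_X\leqslant n\,u_X$ and $w_X=d_X$. The functor therefore agrees with $\mathcal C^*$ on $X$, which also gives (II).

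Now take $X=\{0,1,\dots,n+1\}\subset\mathbb{R}$, with filter $0$ at the two endpoints and $1$ elsewhere. Then $w_X(0,n+1)=n$, so the endpoints are joined at $(\varepsilon,\sigma)=(n,0)$, although $\mathrm{sep}(X_0)=n+1>n$. ∎

## 4 Stability of $\mathcal C^*$

A *correspondence* between nonempty sets $X$ and $Y$ is a subset $R\subseteq X\times Y$ that projects onto both factors. The distances used in [3] are the following variants of the Gromov–Hausdorff distance.

**Definition 2.** *With $R$ ranging over correspondences, put*
$$\mathbf D(X,Y)=\min_R\ \max_{(x,y),(x',y')\in R}\ \max\big(|d_X(x,x')-d_Y(y,y')|,\ |f_X(x)-f_Y(y)|\big),$$
$$d_{\mathcal Q}\big((X,Q_X),(Y,Q_Y)\big)=\min_R\ \max_{(x,y),(x',y')\in R}\ d_{\mathcal H}\big(Q_X(x,x'),Q_Y(y,y')\big),$$
*where $d_{\mathcal H}$ is the Hausdorff distance for the $L^\infty$ metric on $\mathbb{R}^2$.*

**Theorem 2 (Carlsson and Mémoli [3]).** *All nonempty filtered metric spaces $X,Y$ satisfy* $d_{\mathcal Q}(\mathcal C^*(X),\mathcal C^*(Y))\leqslant\mathbf D(X,Y)$.

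*Proof.* We transport chains along a correspondence, as in the one parameter argument of [2]. Let $R$ attain $\eta=\mathbf D(X,Y)$, let $(x,y),(x',y')\in R$, and let $(\varepsilon,\sigma)\in Q_X^*(x,x')$. Take an $(\varepsilon,\sigma)$-chain $x_0,\dots,x_m$ from $x$ to $x'$. Since $m\geqslant 1$, we can choose points $y_i$ with $(x_i,y_i)\in R$, $y_0=y$ and $y_m=y'$. They form an $(\varepsilon+\eta,\sigma+\eta)$-chain, so $(\varepsilon+\eta,\sigma+\eta)\in Q_Y^*(y,y')$.

Thus every point of $Q_X^*(x,x')$ lies within $\eta$ of $Q_Y^*(y,y')$. Exchanging $X$ and $Y$ shows that the Hausdorff distance between these sets is at most $\eta$. ∎
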